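# Size-Independent Trotter Error in Quantum Spin Glasses: Impact of Disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum annealing and its layered counterpart, the Quantum Approximate Optimization Algorithm (QAOA), are standard heuristics for random optimization problems. The usual Trotter bounds identify the two only when the depth $p$ grows with the number of qubits $n$. For the Sherrington–Kirkpatrick model, Boulebnane, Sud, Shaydulin and Pistoia proved that the mean energies differ by $O(1/p)$ uniformly in $n$, provided the total evolution time lies below a fixed threshold. We remove the threshold. Our result covers few-body Hamiltonians with independent couplings whose means, variances and one higher moment are summable at each site. For these, a product formula of order $q$ reproduces local observables and their control gradients with root-mean-square error $e^{C(1+T)^2}p^{-q}$. This holds for every size $n$, every time $T$, and every initial state chosen independently of the couplings. Consequently, QAOA approximates any bounded annealing schedule faster than any power of its depth, uniformly in $n$, on dense spin glasses and on random $k$-SAT.

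## 1 Introduction

Quantum optimization heuristics come in a continuous and a discrete form. Quantum annealing [17] evolves under a time-dependent combination of a cost Hamiltonian and a transverse field. QAOA [11] applies the two in alternation for $p$ layers. Optimized QAOA angles vary gradually from layer to layer [21], which suggests that the circuit is a discretized annealer. However, these angles do not shrink as the number of qubits grows [12], and in this regime the usual error analysis gives no information.

The first difficulty is that the discretization error is extensive. Each step makes a small error at every qubit, so bounds on the whole state require a depth that grows with $n$ [6, 10]. On a lattice one avoids this by restricting attention to local observables and using a light cone [10]. In a mean-field spin glass, each qubit has $n-1$ couplings of size $n^{-1/2}$, and their absolute sum diverges. For couplings of this size, a size-independent bound in operator norm can fail (Section 5).

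The second difficulty is that the infinite-size formulas for QAOA [1, 12] send $n\to\infty$ at fixed depth, whereas annealing sends $p\to\infty$ first. Boulebnane, Sud, Shaydulin and Pistoia [2, Theorem III.4] connected the two for the Sherrington–Kirkpatrick (SK) model. They bounded the difference of the disorder-averaged energies by $O(1/p)$, uniformly in $n$. Their proof is a series expansion, and it requires the total cost angle to be smaller than an absolute constant. Larger constant times were supported by numerical evidence, and the extension to other cost Hamiltonians was stated as an expectation.

In this paper, we settle both questions. We take our strategy from the analysis of Neural ODEs by Gao, Sun, Liu and Gao [14]. They compare a continuous model with a layered one that reuses the same random weights in every layer. They bound the discretization error of outputs and gradients *uniformly in the width*, and then exchange the limits of depth and width. QAOA also reuses its random weights in every layer, with $n$ as the width. The estimates of [14] rely on a Lipschitz vector field in $\mathbb R^n$ and do not apply here. We obtain uniformity from cancellation in the disorder instead.

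1. We prove a size-independent error bound for product formulas of every order, at every time and from any initial state independent of the couplings (Theorem 1).
2. We prove the same bound for gradients with respect to the schedule (Theorem 2).
3. We deduce the equivalence of QAOA and annealing at every constant time. It holds in mean square over instances. The rate improves to $p^{-2}$ for Lipschitz schedules, and to any power of $1/p$ for suitably chosen angles (Theorem 3).
4. We show by examples that the initial state cannot be allowed to depend arbitrarily on the couplings, and that the prefactor must grow at least exponentially in time.

## 2 Preliminaries

### 2.1 Disordered Hamiltonians

We consider $n$ qubits and a finite set $\mathcal E$ of *terms*. A term $e$ has a nonempty support of at most $k$ sites, a deterministic Hermitian operator $P_e$ on that support with $\|P_e\|\le1$, and a real random coupling $J_e$. Different terms may have the same support. We write $i\in e$ if site $i$ lies in the support, and say that two terms *meet* if their supports intersect. Fix an integer $q\ge1$.

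**Assumption 1.** The couplings are independent, and for every site $i$,
$$
\sum_{e\ni i}\mu_e\le\kappa,\qquad\text{where }\ \mu_e:=|\mathbb E J_e|+\mathbb E J_e^2+\mathbb E J_e^{2q+14}.
$$

The quantity $\mathbb E|J_e|$ does not appear. For every $q$, the assumption holds with $\kappa$ independent of $n$ in the following models, with or without bounded single-site fields.

- The SK model, with $P_{ij}=Z_iZ_j$ and $J_{ij}\sim\mathcal N(0,1/n)$.
- Classical and quantum mixed spin glasses of degree at most $k$, with centered Gaussian $r$-body couplings of variance $O(n^{1-r})$.
- Random $k$-SAT and sparse MaxCut, where $J_e\in\{0,1\}$ indicates a constraint and has mean $O(n^{1-k})$.
- Spin glasses on $\mathbb Z^d$ with random signs and $|J_{ij}|=|i-j|^{-a}$, for any $a>d/2$.

Throughout, $C$ denotes a constant that depends only on $k$, $\kappa$ and $q$.

A *local observable* is an operator
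$$
O=\sum_{e\ni i}c_eJ_eP_e\qquad\text{with deterministic } |c_e|\le1, \tag{1}
$$
or a convex combination of such operators. Energy densities have this form. So does any fixed $k$-body observable of norm at most one, once it is added to $\mathcal E$ with coupling $1$.

For a random operator $A$, we use the norm
$$
\|A\|_*:=\sup_{\psi}\big(\mathbb E\|A\psi\|^2\big)^{1/2},
$$
where $\psi$ ranges over deterministic unit vectors. It bounds the $L^2$ norm of $\langle\psi,A\psi\rangle$ for every state $\psi$ independent of the couplings.

### 2.2 Quantum Annealing and QAOA

Suppose $\mathcal E$ contains the operators $X_i$ with coupling $1$. Let $H_B=\sum_iX_i$, and let $H_C=\sum J_eP_e$ be the sum of the remaining terms. A *schedule* is a pair of bounded measurable functions $\gamma,\beta$ on $[0,1]$. Annealing solves
$$
\mathrm i\dot\psi_t=\big(\gamma(t)H_C+\beta(t)H_B\big)\psi_t,\qquad \psi_0=|+\rangle^{\otimes n},
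$$
and reaches the energy density $\nu_n=\langle\psi_1,H_C\psi_1\rangle/n$. QAOA prepares
$$
e^{-\mathrm i\beta_pH_B}e^{-\mathrm i\gamma_pH_C}\cdots e^{-\mathrm i\beta_1H_B}e^{-\mathrm i\gamma_1H_C}|+\rangle^{\otimes n},
$$
whose energy density we denote by $\nu_{n,p}$. Both $\nu_n$ and $\nu_{n,p}$ are random through the couplings.

## 3 Discretization of the Dynamics and Its Gradients

### 3.1 Controls and Their Distance

We treat continuous evolutions and circuits in one notation. A *control* is a family $u=(u_e)_{e\in\mathcal E}$ of deterministic, real, bounded measurable functions on $[0,1]$. Let $U(t,s)$ be the propagator of $\sum_eu_e(t)J_eP_e$, and put
$$
\alpha^u_{s,t}(A)=U(t,s)^*AU(t,s),\qquad O_u=\alpha^u_{0,1}(O).
$$
Circuits correspond to piecewise constant controls.

Partition $[0,1]$ into $p$ consecutive intervals $I_1,\dots,I_p$, called *cells*. A control has *strength* $T$ if
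$$
\int_{I_\ell}|u_e(t)|\,dt\le h:=T/p\qquad\text{for all } e \text{ and } \ell .
$$
Thus $T$ plays the role of the total evolution time. For a word $w=(w_1,\dots,w_r)$ of terms, define the iterated integral
$$
S^w_\ell(u)=\int_{t_1<\dots<t_r,\ t_j\in I_\ell}u_{w_1}(t_1)\cdots u_{w_r}(t_r)\,dt .
$$
These are the coefficients of the Dyson series on the cell. We compare two controls by
$$
d_q(u,v)=\sum_{\ell=1}^p\ \max_{1\le|w|\le q}\big|S^w_\ell(u)-S^w_\ell(v)\big| .
$$

### 3.2 Uniform Convergence of Observables

**Theorem 1.** *Suppose Assumption 1 holds, and let $u,v$ be controls of strength $T$. Then, for every local observable $O$ and all $n,p\ge1$,*
$$
\|O_u-O_v\|_*\le e^{C(1+T)^2}\big(d_q(u,v)+p^{-q}\big).
$$

The proof has three steps. Appendix B writes the error as a sum of commutators with small connected clusters of terms. Appendix C joins each cluster to the observable by a path of terms, and leaves the rest of the evolution unexpanded. Appendix D averages over the disorder. The unexpanded evolution has bounded derivatives in the couplings, so a coupling that occurs only once contributes its mean and second moment, and not its absolute value. Appendix E combines the steps.

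For a time-independent $H=\sum_eJ_eP_e$, a *product formula of order $q$* is a product $\mathcal S(s)=\prod_je^{-\mathrm ia_jsJ_{e_j}P_{e_j}}$ that agrees with $e^{-\mathrm isH}$ through order $s^q$ as a series in noncommuting symbols. Let $M=\max_e\sum_{j:e_j=e}|a_j|$. For Suzuki's formulas [20], with any fixed ordering of the terms, $M$ depends only on $q$. The controls that produce $e^{-\mathrm itH}$ and $\mathcal S(t/p)^p$ have strength $Mt$ and satisfy $d_q=0$. This gives the following.

**Corollary 1.** *Under Assumption 1, the circuit $W=\mathcal S(t/p)^p$ satisfies*
$$
\big\|W^*OW-e^{\mathrm itH}Oe^{-\mathrm itH}\big\|_*\le e^{C(1+Mt)^2}p^{-q}.
$$

At fixed time and accuracy, a bounded number of rotations per term therefore suffices to simulate local observables.

### 3.3 Uniform Convergence of Gradients

A schedule can be trained by differentiating either the circuit or the continuous evolution. Let $G=\sum_fg_fJ_fP_f$ with deterministic $g_f\in[-1,1]$, where the sum runs over *all* terms. Let $t$ be an endpoint of a cell. If a gate $e^{-\mathrm i\varepsilon G}$ is inserted at time $t$, the derivative of the output at $\varepsilon=0$ is
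$$
\nabla O_u=\alpha^u_{0,t}\big(\mathrm i[G,\alpha^u_{t,1}(O)]\big).
$$
Although $G$ is extensive, the two gradients agree uniformly in $n$. The proof is in Appendix E.

**Theorem 2.** *In the setting of Theorem 1, if $p\ge C(1+T)^2$, then*
$$
\|\nabla O_u-\nabla O_v\|_*\le e^{C(1+T)^2}\big(d_q(u,v)+p^{-q}\big).
$$

## 4 Equivalence of QAOA and Quantum Annealing

### 4.1 Finite Size: Convergence in Depth

Let $I_\ell=[(\ell-1)/p,\ell/p]$ for $\ell\le p$, and let $I_{p+1}=\emptyset$. The discretization used in [2] is
$$
\gamma_\ell=\frac1{p+1}\,\gamma\Big(\frac{\ell-1}{p+1/2}\Big),\qquad \beta_\ell=\int_{(\ell-1)/(p+1/2)}^{\ell/(p+1/2)}\beta(t)\,dt. \tag{2}
$$
The next result, proved in Appendix F, covers this choice and several others.

**Theorem 3.** *Let $T>0$ be arbitrary and $|\gamma|,|\beta|\le T$. In each item, suppose Assumption 1 holds for the indicated $q$. Then the following hold for all $n,p\ge1$.*

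1. *($q=1$.) The angles $\gamma_\ell=\int_{I_\ell}\gamma$ and $\beta_\ell=\int_{I_\ell}\beta$ give*
$$\|\nu_{n,p}-\nu_n\|_{L^2}\le e^{C(1+T)^2}p^{-1}.$$
*If $\gamma$ is $L$-Lipschitz, the angles (2) satisfy this bound with an extra factor $1+L$.*
2. *($q=2$.) If $\gamma$ and $\beta$ are $L$-Lipschitz, the angles $\gamma_\ell=\int_{I_\ell}\gamma$ and $\beta_\ell=\frac12\int_{I_\ell\cup I_{\ell+1}}\beta$ give*
$$\|\nu_{n,p}-\nu_n\|_{L^2}\le(1+L)\,e^{C(1+T)^2}p^{-2}.$$
3. *(Any $q$.) There are real angles, depending only on the schedule, $T$, $p$ and $q$, for which*
$$\|\nu_{n,p}-\nu_n\|_{L^2}\le e^{C(1+T)^2}p^{-q}.$$

Item 3 needs no continuity of the schedule. Its angles may have either sign.

**Remark 1.** For the angles of item 1, apply Theorem 2 with $G=H_C$. Once $p\ge C(1+T)^2$, the derivative $\partial\nu_{n,p}/\partial\gamma_\ell$ is within $e^{C(1+T)^2}/p$ in $L^2$ of the functional derivative $\delta\nu_n/\delta\gamma(t)$ at $t=(\ell-1)/p$. Taking $G=H_B$ gives the same for $\beta_\ell$ at $t=\ell/p$.

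### 4.2 Infinite Size: Exchange of Limits

For the SK model and fixed angles, $\nu_{n,p}$ converges in $L^2$ to a number $V_p$ as $n\to\infty$ (Theorem 6). Since convergence in depth is uniform in size, the Moore–Osgood argument used in [14] applies.

**Corollary 2.** *Consider the SK model, a schedule bounded by $T$, and the angles $\gamma_\ell=\int_{I_\ell}\gamma$, $\beta_\ell=\int_{I_\ell}\beta$. Then $V_\infty=\lim_pV_p$ exists and $|V_p-V_\infty|\le e^{C(1+T)^2}/p$. Moreover, in $L^2$,*
$$
\lim_{n\to\infty}\nu_n=\lim_{\min(n,p)\to\infty}\nu_{n,p}=V_\infty .
$$

## 5 Examples

Two exact examples show the limits of Theorem 1.

**The operator norm cannot be used.** Take $n+1$ qubits and $H=X_0+\sum_{j=1}^nJ_jZ_0Z_j$, with independent fair signs $J_j=\pm n^{-1/2}$. Let $t=\pi/2$ and $p\le\sqrt n/2$, and alternate $X_0$ with the remaining terms for $p$ steps.

After seeing the couplings, choose a basis state with $z_0=1$ whose field $g=\sum_jJ_jz_j$ is within $n^{-1/2}$ of $2p$. Each rotation $e^{-\mathrm i(t/p)gZ_0}$ is then within $(t/p)n^{-1/2}$ of $-1$. The circuit is therefore within $tn^{-1/2}$ of a flip of qubit $0$, so it gives $\langle Z_0\rangle\le-1+\pi n^{-1/2}$. The exact evolution gives $\langle Z_0\rangle\ge1-2/(1+g^2)\ge0$. The error is at least $1-\pi n^{-1/2}$ for all these $p$.

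**The prefactor is at least exponential.** Place the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ on a binary tree of depth $D$, with $n=2^{D+1}-1$ vertices. The terms are the $Z_i$ and, for each edge, the projector $P$ for which $e^{-\mathrm i\pi P}$ is the parent-to-child CNOT. All couplings equal $1$.

Use $p=nD+1$ cells. In the first, $u$ is idle and $v$ applies $e^{-\mathrm i\pi Z_i/(2n)}$ to every qubit. Both then apply the $D$ layers of CNOTs from the leaves upward, spreading each layer over $n$ cells. The root ends in $|+\rangle$ under $u$ and in $|-\rangle$ under $v$. Here $T\le\pi(D+1)$ and $d_q+p^{-q}\le3/n$. The prefactor in Theorem 1 must therefore be at least $2n/3$, which is exponential in $T$.

## 6 Conclusions

For local observables of disordered quantum systems, the number of Trotter steps needed at a given time and accuracy does not depend on the system size. This proves the equivalence of QAOA and annealing at every constant evolution time, for dense and for sparse random problems. The error still tends to zero for $T\le c\sqrt{\log p}$ with $c$ small. We do not know whether $e^{C(1+T)^2}$ can be replaced by $e^{C(1+T)}$. Our bounds also do not reach the regime where $T$ is proportional to $p$, which [2] studies numerically.

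## A Useful Mathematical Results

For a control $y$ on an interval, let $S^w(y)$ be its iterated integrals over the whole interval, with $S^\emptyset=1$. Write $y*y'$ for $y$ followed by $y'$. Write $\bar y$ for $y$ run backwards with the opposite sign. We freely rescale time intervals while preserving $y_e(t)\,dt$, which changes neither the iterated integrals nor the propagator.

**Theorem 4** (Chen's identity [8]; see [13, Chapter 7]). *We have $S^w(y*y')=\sum_{w=w'w''}S^{w'}(y)S^{w''}(y')$. Moreover, $S^w(y*\bar y)=0$ for every nonempty word $w$.*

**Theorem 5** (Chow–Rashevskii; see [13, Chapter 7]). *For controls with two components, the vectors $(S^w)_{|w|\le q}$ form a closed subset $\mathbb G_q$ of Euclidean space. Under concatenation, $\mathbb G_q$ is a connected Lie group whose Lie algebra is generated by the two coordinate directions. Hence the two corresponding one-parameter subgroups generate $\mathbb G_q$.*

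**Theorem 6** ([12]). *For the SK model and fixed $p$ and angles, there is a number $V_p$ such that, in the QAOA state, $\mathbb E\langle H_C/n\rangle\to V_p$ and $\mathbb E\langle(H_C/n)^2\rangle\to V_p^2$. In particular, $\nu_{n,p}\to V_p$ in $L^2$.*

## B Derivation of the Local Error

Write $\mathcal L_Q=\mathrm i[Q,\cdot\,]$, $\mathcal L_e=\mathcal L_{P_e}$, and $\mathcal L^y(t)=\sum_ey_e(t)J_e\mathcal L_e$. Then
$$
\alpha^y_{r,s}\alpha^y_{s,t}=\alpha^y_{r,t},\qquad \partial_t\alpha^y_{s,t}=\alpha^y_{s,t}\mathcal L^y(t),\qquad \partial_s\alpha^y_{s,t}=-\mathcal L^y(s)\alpha^y_{s,t}. \tag{3}
$$

For a word $w=(w_1,\dots,w_r)$, let
$$
J_w=\prod_jJ_{w_j},\qquad Q_w=\mathcal L_{w_1}\cdots\mathcal L_{w_{r-1}}P_{w_r}.
$$
The operator $Q_w$ is deterministic, has norm at most $2^{r-1}$, and is supported on the union $Y_w$ of the supports of the letters. It vanishes unless $w$ is *connected*, meaning that the intersection graph of its letters is connected.

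A *marked evolution* consists of a control $y$ and finitely many *marks*. A mark is a deterministic operator $Q_j$ placed at a deterministic time $s_j$. We write $\Theta^y_{s,t}$ for $\alpha^y_{s,t}$ with $\mathcal L_{Q_j}$ inserted at each $s_j\in(s,t]$. With one mark, for example,
$$
\Theta^y_{0,1}=\alpha^y_{0,s_1}\mathcal L_{Q_1}\alpha^y_{s_1,1}.
$$
By adding idle stretches, we may take the mark times to be distinct and interior. A marked evolution is *regular* if its time interval splits into $p+2$ cells, on each of which $\int|y_e|\le h$ for all $e$.

**Lemma 1.** *Suppose $h\le1/2$, and put $\eta=2d_q(u,v)+p(2h)^{q+1}$. Then*
$$
O_v-O_u=\sum_wJ_w\int\Theta^{w,\theta}(O)\,\rho_w(d\theta),
$$
$$
\nabla O_v-\nabla O_u=\sum_{w,f}g_fJ_fJ_w\int\Theta^{w,f,\theta}(O)\,\rho_w(d\theta).
$$
*Here $w$ ranges over connected words with $1\le|w|\le q+1$, and each $\rho_w$ is a deterministic signed measure of total variation at most $\eta$. The evolution $\Theta^{w,\theta}$ is regular with the single mark $Q_w$. The evolution $\Theta^{w,f,\theta}$ is regular with the two marks $Q_w$ and $P_f$.*

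*Proof.* Let $\alpha^u_\ell$ be the map for the cell $I_\ell$. Telescoping gives
$$
\alpha^v_{0,1}-\alpha^u_{0,1}=\sum_{\ell}\alpha^v_1\cdots\alpha^v_{\ell-1}\,(\alpha^v_\ell-\alpha^u_\ell)\,\alpha^u_{\ell+1}\cdots\alpha^u_p. \tag{4}
$$
Fix $\ell$, restrict $u$ and $v$ to $I_\ell$, and let $z=v*\bar u$, parametrized by $[0,1]$. Since $\alpha^z_{0,1}=\alpha^v_\ell(\alpha^u_\ell)^{-1}$,
$$
\alpha^v_\ell-\alpha^u_\ell=\int_0^1\big(\partial_\lambda\alpha^{\lambda z}_{0,1}\big)\,\alpha^u_\ell\,d\lambda. \tag{5}
$$

Put $\Xi_s(Q)=\alpha^{\lambda z}_{0,s}\mathcal L_Q\alpha^{\lambda z}_{s,1}$. Duhamel's formula gives
$$
\partial_\lambda\alpha^{\lambda z}_{0,1}=\sum_eJ_e\int_0^1z_e(s)\,\Xi_s(P_e)\,ds .
$$
By the Jacobi identity, $[\mathcal L_e,\mathcal L_Q]=\mathcal L_{\mathcal L_eQ}$. Together with (3), this yields
$$
\Xi_s(Q)=\Xi_0(Q)+\lambda\sum_eJ_e\int_0^sz_e(s')\,\Xi_{s'}(\mathcal L_eQ)\,ds' .
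$$
Substituting this identity $q$ times, we obtain
$$
\begin{aligned}
\partial_\lambda\alpha^{\lambda z}_{0,1}={}&\sum_{1\le|w|\le q}\lambda^{|w|-1}J_w\,S^w(z)\,\Xi_0(Q_w)\\
&+\lambda^q\sum_{|w|=q+1}J_w\int_{s_1<\dots<s_{q+1}}\prod_jz_{w_j}(s_j)\ \Xi_{s_1}(Q_w)\,ds .
\end{aligned} \tag{6}
$$

For $1\le|w|\le q$, Theorem 4 gives
$$
S^w(z)=\sum_{w=w'w'',\ w'\ne\emptyset}\big(S^{w'}_\ell(v)-S^{w'}_\ell(u)\big)S^{w''}(\bar u).
$$
Since $|S^{w''}(\bar u)|\le h^{|w''|}$ and $h\le1/2$, the modulus of $S^w(z)$ is at most twice the $\ell$-th summand of $d_q(u,v)$. The scalar weight in the second line of (6) has total variation at most $(2h)^{q+1}$.

Insert (5) and (6) into (4), and let $\theta$ collect $\ell$, $\lambda$ and the integration times. Each resulting control consists of $p$ cells taken from $u$ or $v$, and the two cells of $\lambda z$. It is therefore regular, and the first formula follows. For the second, insert $\mathcal L_G=\sum_fg_fJ_f\mathcal L_f$ at the given cell endpoint in every product in (4). ∎

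## C Expansion Along Paths

Let $Y$ and $V$ be sets of sites. If they intersect, the only *path from $Y$ to $V$* is the empty one. Otherwise, a path is a sequence $\sigma=(e_1,\dots,e_m)$ of terms with two properties:

- in the list $e_0:=Y,e_1,\dots,e_m$, consecutive members meet and nonconsecutive members do not;
- $e_m$ is the only member that meets $V$.

The terms of a path are distinct, and every site lies in at most two of them. The following is the self-avoiding path expansion of Chen and Lucas [7], extended to allow marks.

**Lemma 2.** *Let $Q$ be supported in $Y$. Let $A$ and all marks after time $s$ be supported in $V$. Then*
$$
\mathcal L_Q\Theta^y_{s,1}(A)=\sum_{\sigma=(e_1,\dots,e_m)}J_\sigma\int_{s<t_1<\dots<t_m<1}\prod_{j=1}^my_{e_j}(t_j)\ \mathcal L_Q\widetilde\Theta^{\sigma,t}_{s,1}(A)\,dt,
$$
*where $\sigma$ ranges over paths from $Y$ to $V$. The evolution $\widetilde\Theta^{\sigma,t}$ is obtained from $\Theta^y$ by adding, for each $j$, the mark $P_{e_j}$ at time $t_j$ and switching off, after $t_j$, all terms that meet $e_{j-1}$.*

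*Proof.* If $Y$ meets $V$, there is nothing to prove. Otherwise, let $y'$ be $y$ with all terms meeting $Y$ switched off. The map $t\mapsto\Theta^y_{s,t}\Theta^{y'}_{t,1}$ is absolutely continuous, including across mark times. Integrating its derivative gives
$$
\Theta^y_{s,1}=\Theta^{y'}_{s,1}+\sum_{e_1\text{ meets }Y}J_{e_1}\int_s^1y_{e_1}(t_1)\,\Theta^y_{s,t_1}\mathcal L_{e_1}\Theta^{y'}_{t_1,1}\,dt_1 .
$$
The operator $\Theta^{y'}_{s,1}(A)$ is built entirely from operators supported outside $Y$. Hence $\mathcal L_Q$ annihilates it.

In each remaining summand, stop if $e_1$ meets $V$. Otherwise, repeat the argument for $\mathcal L_{e_1}\Theta^{y'}_{t_1,1}(A)$, with $e_1$ in place of $Y$, summing only over terms not yet switched off. At step $j$, the new term meets $e_{j-1}$ and none of $e_0,\dots,e_{j-2}$. The process ends because $\mathcal E$ is finite. ∎

For a regular evolution, ordered times fall into a weakly increasing sequence of the $p+2$ cells. Therefore
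$$
\int_{t_1<\dots<t_m}\prod_{j}|y_{e_j}(t_j)|\,dt\le a_m:=\binom{p+1+m}{m}h^m. \tag{7}
$$
Switching terms off preserves regularity, so (7) remains valid when Lemma 2 is applied a second time.

## D Averaging over the Disorder

Put $\tau=2(1+T)$. For $D\subset\mathcal E$, write $\partial_D=\prod_{e\in D}\partial/\partial J_e$. A smooth operator-valued function $F$ on $\mathbb R^{\mathcal E}$ has *size* $M$ if
$$
\|\partial_DF(J)\|\le M\tau^{|D|}\qquad\text{for all } J \text{ and all } D\subset\mathcal E .
$$
Sizes add under sums, and under integrals against deterministic measures.

**Lemma 3.** *Suppose $\int_0^1|y_e|\le1+T$ for all $e$. If $A$ is deterministic and the marks are $Q_1,\dots,Q_r$, then $\Theta^y_{0,1}(A)$ has size $\|A\|\prod_j2\|Q_j\|$.*

*Proof.* For real $J$, the maps $\alpha^y_{s,t}$ are isometries, and $\|\mathcal L_Q\|\le2\|Q\|$. This proves the case $D=\emptyset$. By Duhamel's formula, differentiation in $J_e$ adds a mark $P_e$ at a time $t$ and integrates against $y_e(t)\,dt$. Each derivative therefore costs a factor of at most $2(1+T)$. ∎

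When $h\le1/2$, every regular evolution satisfies the hypothesis, because $(p+2)h\le T+1$.

For a sequence $\pi=(e_1,\dots,e_N)$ of terms, call $j$ a *jump* if $j=1$ or if $e_j$ does not meet $e_{j-1}$. We call $\pi$ a *$b$-thread at the site $i$* if:

1. each $e_j$ contains $i$ or meets an earlier entry;
2. there are at most $b$ jumps;
3. every site lies in at most $b$ entries, counted with multiplicity.

From now on, set
$$
b=q+7,\qquad \Lambda=2^{2b+1}k\,(2b+2\tau\kappa).
$$
Note that $1\le\Lambda\le C(1+T)$.

**Lemma 4.** *Let $\mathcal T$ be a set of $b$-threads at $i$ of length $N$, and let $F_\pi$ have size $M$ for each $\pi\in\mathcal T$. Under Assumption 1,*
$$
\Big\|\sum_{\pi\in\mathcal T}J_\pi F_\pi\Big\|_*\le M\Lambda^N .
$$

*Proof.* Fix a deterministic unit vector $\psi$. We expand the square, bound the contribution of each pair of threads, and then sum over pairs.

*Step 1: one pair.* Let $\pi,\pi'\in\mathcal T$ and $\varphi(J)=\langle F_\pi\psi,F_{\pi'}\psi\rangle$. By the product rule, $|\partial_D\varphi|\le M^2(2\tau)^{|D|}$.

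Let $r_e$ be the multiplicity of $e$ in the concatenation $\pi\pi'$, so that $r_e\le2b$. Let $D_1=\{e:r_e=1\}$, and let $\Pi_e$ be the operation of setting $J_e=0$. Then
$$
\varphi=\sum_{D\subset D_1}\varphi_D,\qquad \varphi_D=\prod_{e\in D}(1-\Pi_e)\prod_{e\in D_1\setminus D}\Pi_e\ \varphi .
$$
The fundamental theorem of calculus in each variable of $D$ gives
$$
|\varphi_D|\le M^2\prod_{e\in D}2\tau|J_e|.
$$
Also, $\varphi_D$ does not depend on $J_e$ for $e\in D_1\setminus D$. We integrate these variables first, using independence, and take absolute values only afterwards. Summing over $D$, we find
$$
\big|\mathbb E[J_\pi J_{\pi'}\varphi]\big|\le M^2\prod_{e:\,r_e=1}\big(|\mathbb EJ_e|+2\tau\,\mathbb EJ_e^2\big)\prod_{e:\,r_e\ge2}\mathbb E|J_e|^{r_e}.
$$
For $2\le r\le2b=2q+14$, we have $|x|^r\le x^2+x^{2b}$. Since $2\tau\ge1$, it follows that
$$
\big|\mathbb E[J_\pi J_{\pi'}\varphi]\big|\le M^2\prod_{e:\,r_e\ge1}2\tau\mu_e. \tag{8}
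$$

*Step 2: summing over pairs.* The concatenation $\pi\pi'$ is a $2b$-thread at $i$ of length $2N$, and it determines the pair. There are at most $2^{2N}$ choices for its set of jumps. Fix this set and choose the entries in order. An entry $e$ has weight $2\tau\mu_e$ at its first occurrence and weight $1$ afterwards.

At an index that is not a jump, the entry contains one of the at most $k$ sites of its predecessor. At a jump, it contains one of at most $2Nk$ sites, by property 1. Through any given site, at most $2b$ terms have already been used, and the unused terms have total weight at most $2\tau\kappa$. Hence
$$
\sum_{\pi,\pi'}\ \prod_{e:\,r_e\ge1}2\tau\mu_e\le2^{2N}(2N)^{2b}\big(k(2b+2\tau\kappa)\big)^{2N}\le\Lambda^{2N},
$$
where we used $2N\le2^{2N}$. Combining this with (8) gives $\mathbb E\|\sum_\pi J_\pi F_\pi\psi\|^2\le M^2\Lambda^{2N}$. ∎

## E Uniform Convergence of Observables and Gradients

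By the triangle inequality, we may assume $O=\sum_{o\ni i}c_oJ_oP_o$ as in (1). Suppose first that $p\ge4\Lambda T$, which means $2\Lambda h\le1/2$. Then $h\le1/4$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, we get
$$
\Sigma:=\sum_{m\ge0}a_m(2\Lambda)^m=(1-2\Lambda h)^{-(p+2)}\le e^{4\Lambda(1+T)}\le e^{C(1+T)^2}. \tag{9}
$$
We also have
$$
\eta=2d_q(u,v)+(2T)^{q+1}p^{-q}. \tag{10}
$$

### E.1 Proof of Theorem 1

Insert $O$ into Lemma 1, and apply Lemma 2 to the mark $Q_w$ with $Y=Y_w$ and $V=o$. This gives
$$
O_v-O_u=\sum_{o,\sigma,w}J_oJ_\sigma J_w\,F_{o,\sigma,w},
$$
where $\sigma$ is a path from $Y_w$ to $o$. If $\sigma$ has $m$ terms, Lemma 3 and (7) show that $F_{o,\sigma,w}$ has size $2^{q+1}\eta\,2^ma_m$.

To each triple, associate the following sequence. First list $o$, then $\sigma$ in reverse order, and then the letters of $w$, reordered so that each meets an earlier entry. Such an order exists, because $w$ is connected and $Y_w$ meets the first term of $\sigma$, or meets $o$ if $\sigma$ is empty. Fix one such order for each triple.

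The sequence has at most $q+2$ jumps. Each site lies in at most $1+2+(q+1)$ entries. It is therefore a $b$-thread at $i$, of length at most $m+q+2$.

Group the triples by $m$, by $|w|$, and by the permutation applied to $w$. For each $m$ there are at most $(q+2)!$ groups. Within a group, the thread determines the triple. Applying Lemma 4 to each group gives
$$
\|O_v-O_u\|_*\le(q+2)!\,2^{q+1}\Lambda^{q+2}\,\eta\,\Sigma .
$$
By (9) and (10), this proves the theorem when $p\ge4\Lambda T$.

Now suppose $p<4\Lambda T$. The operator $O_u=\sum_{o\ni i}J_o\,\alpha^u_{0,1}(c_oP_o)$ is a sum over threads of length one, with coefficients of size $1$. Thus $\|O_u\|_*\le\Lambda$, and likewise for $v$. The difference is at most $2\Lambda\le2\Lambda(4\Lambda T)^qp^{-q}$, which gives the claim. ∎

### E.2 Proof of Theorem 2

For a suitable $C$, the hypothesis implies $p\ge4\Lambda T$. In the second formula of Lemma 1, split $\rho_w$ according to which of the two marks comes later in time. Regard $f$ as a word of length one. Let $w^+$ be the word of the later mark and $w^-$ the word of the earlier one.

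Apply Lemma 2 to the later mark with $V=o$. This produces a path $\sigma$ of some length $m$. Then apply Lemma 2 to the earlier mark, with $V$ the union of the supports of $o$, $\sigma$ and $w^+$. This set supports $P_o$ and all subsequent marks, as the lemma requires. We obtain a second path $\sigma'$ of some length $m'$. By Lemma 3 and (7), the coefficient of $J_oJ_\sigma J_{w^+}J_{\sigma'}J_{w^-}$ has size
$$
2^{q+2}\eta\,2^{m+m'}a_ma_{m'} .
$$

List $o$, then $\sigma$ reversed, then $w^+$, then $\sigma'$ reversed, then $w^-$, reordering $w$ as before. There are at most $q+5$ jumps. Each site lies in at most $1+2+2+(q+2)=b$ entries. The list is therefore a $b$-thread at $i$, of length at most $m+m'+q+3$.

Group the summands by $m$, $m'$, $|w|$, the permutation of $w$, and the order of the two marks. Within a group, the thread determines the summand. Lemma 4 yields
$$
\|\nabla O_v-\nabla O_u\|_*\le2\,(q+2)!\,2^{q+2}\Lambda^{q+3}\,\eta\,\Sigma^2 .
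$$
The result follows from (9) and (10). ∎

## F Convergence of QAOA to Quantum Annealing

### F.1 Proof of Theorem 3

The operator $H_C/n$ is a local observable. To see this, average (1) over $i$, with $c_e$ the reciprocal of the support size for cost terms and $c_e=0$ for the terms of $H_B$.

Let $u$ be the annealing control and $v$ the control of the circuit. Each has one common component for all cost terms and one for all terms of $H_B$. It therefore suffices to compare iterated integrals of words in two letters, and then apply Theorem 1.

*Item 1.* On $I_\ell$, let $v$ apply the $\ell$-th layer. Both controls have strength $T$, and $d_1(u,v)=0$.

For the angles (2), use the $p$ intervals appearing in (2) as cells. Add the remainder of $[0,1]$ as a last cell, on which $v$ is idle. For these $p+1$ cells, both controls have strength $2T$. Each of the first $p$ cells contributes at most $(L+T)/p^2$ to $d_1$, and the last contributes at most $T/p$. Hence $d_1\le(L+2T)/p$.

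*Item 2.* Put $B_\ell=\int_{I_\ell}\beta$. On $I_\ell$, let $v$ apply
$$
e^{-\mathrm iB_\ell H_B/2}\,e^{-\mathrm i\gamma_\ell H_C}\,e^{-\mathrm iB_\ell H_B/2}.
$$
Adjacent rotations by $H_B$ merge, and the very first one acts on $|+\rangle^{\otimes n}$ as a phase. So $v$ prepares the stated QAOA state, and it has strength $T$.

The iterated integrals of $u$ and $v$ agree for words of length one and for words with two equal letters. For the two mixed words, they differ in modulus by
$$
\frac12\Big|\int_{s<t,\ s,t\in I_\ell}\big(\beta(s)\gamma(t)-\gamma(s)\beta(t)\big)\,ds\,dt\Big|\le\frac{TL}{p^3}.
$$
Thus $d_2(u,v)\le TL/p^2$.

*Item 3.* Let $K_N\subset\mathbb G_q$ be the compact set of iterated integrals of $N$-layer circuits with angles in $[-N,N]$. By Theorem 5, these sets cover $\mathbb G_q$. By Baire's theorem, one of them has nonempty interior.

The set $K$ of elements of $\mathbb G_q$ with all coordinates in $[-1,1]$ is compact. It is therefore covered by finitely many translates of that set. Each translating element also lies in some $K_{N'}$. Hence $K\subset K_N$ for some $N$ depending only on $q$.

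Suppose $p\ge N$. Use $p'=\lfloor p/N\rfloor$ equal cells, and let $h=T/p'$. On each cell, the iterated integrals of $u/h$ lie in $K$. After rescaling by $h$, they are matched through order $q$ by $N$ layers with angles of modulus at most $Nh$. Concatenate these circuits, and pad with zero angles to depth $p$. The resulting control has strength $N^2T$ and $d_q(u,v)=0$. Since $p'\ge p/(2N)$, the bound follows.

If $p<N$, take all angles zero and use the bound $\|O_u-O_v\|_*\le2\Lambda$ from Appendix E.1. ∎

### F.2 Proof of Corollary 2

Let $\varepsilon_p=e^{C(1+T)^2}/p$ be the bound in Theorem 3(1). Then $|\mathbb E\nu_{n,p}-\mathbb E\nu_{n,p'}|\le\varepsilon_p+\varepsilon_{p'}$ for every $n$. By Theorem 6, $|V_p-V_{p'}|\le\varepsilon_p+\varepsilon_{p'}$. So $V_\infty$ exists, and $|V_p-V_\infty|\le\varepsilon_p$.

Next,
$$
\|\nu_n-V_\infty\|_{L^2}\le2\varepsilon_p+\|\nu_{n,p}-V_p\|_{L^2}.
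$$
Letting $n\to\infty$ and then $p\to\infty$ shows that $\nu_n\to V_\infty$. Finally, $\|\nu_{n,p}-V_\infty\|_{L^2}\le\varepsilon_p+\|\nu_n-V_\infty\|_{L^2}$, which gives the joint limit. ∎

## G Discussion on More General Models

**Fermions.** The proofs of Theorems 1 and 2 use two facts about supports. Operators supported in a given set form an algebra, and operators with disjoint supports commute. Both hold for even polynomials in Majorana operators. These theorems and Corollary 1 therefore apply to even observables in the Sachdev–Ye–Kitaev model.

**A fixed number of clauses.** In the random 2-SAT model of [2], a fixed number of clauses is drawn with replacement. Let $J_e$ count the occurrences of clause $e$. With $O(n)$ clauses, the moment bound in Assumption 1 holds, but the counts are not independent.

Independence was used only to prove (8). Multinomial counts are nonnegative and negatively associated [16], so
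$$
\big|\mathbb E[J_\pi J_{\pi'}\varphi]\big|\le M^2\,\mathbb E\prod_eJ_e^{r_e}\le M^2\prod_e\mathbb EJ_e^{r_e}.
$$
This implies (8). Theorems 1–3 therefore hold for this model, and likewise for $k$-SAT.

## H Related Works

The infinite-size energy of QAOA on the SK model was computed at fixed depth in [12], and more efficiently in [1]. It was later represented by a spin coupled to bosonic modes [3]. The cavity argument of [4] extends that representation to mixed spin glasses and gives finite-size bounds, and [19] expands the energy in powers of $1/n$. These works study a given circuit as its size grows. The closest work to ours is [2], which compares circuits with annealing uniformly in the size. Theorem 3 removes its restriction on the total angle. It also replaces the disorder mean by an $L^2$ bound, improves the rate, and covers other cost Hamiltonians.

Representations of the Trotter error by nested commutators were developed in [10], which also treats local observables on lattices by light cones. Lemma 1 is a version of that representation for general controls. The robustness of local observables to Trotter error was studied in [15]. Bounds that exploit random couplings or random inputs appear in [6, 9]. They control the whole state or the whole unitary, and their step counts grow with the system size. Matching iterated integrals cell by cell, as in Theorem 3(3), is a standard device of rough path theory [13].

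The path expansion is due to [7]. Chen [5] combined it with matrix martingales to bound a single commutator in a random Hamiltonian by squared couplings. For all-to-all models, that bound is of order $n^{-1/2}$ per site, so summing it over the $n$ possible locations of an error leaves a factor $\sqrt n$. Lemma 4 estimates the entire sum at once. The principle that centered random couplings need only be square-summable goes back, for free energies, to [18].
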